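# CONTRACTIVITY WITH AN UNKNOWN MODE AND MAXIMUM SMOOTHED LIKELIHOOD ESTIMATION OF ARBITRARY UNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

> Eggermont and LaRiccia (2000) proved that differentiating the least concave majorant is a contraction for integral distances with convex, submodular integrands. We extend this theorem to unimodal projections with two different modes, with an explicit remainder that is absent when the modes agree. For a suitable choice of the mode, projecting a density increases its $L^1$ distance to any unimodal density by at most four times its dip, and no method achieves a smaller constant. For log-concave kernels we prove that the $L^1$ error of the maximum smoothed likelihood unimodal estimator exceeds that of the kernel estimator by at most $20\sqrt{\log n/n}$, with probability at least $1-11n^{-2}$. This holds for every unimodal density, every $n\ge2$ and all bandwidths simultaneously, without smoothness, boundedness or moment conditions.

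*Key words and phrases.* Unimodal densities, least concave majorants, contractions, maximum smoothed likelihood, dip, $L^1$ error bounds.

**1. Introduction.** We study the cost of imposing unimodality on a density estimator when the mode is unknown. Let $X_1,\dots,X_n$ be iid with a unimodal probability density function (pdf) $f_o$. Let $F_o$ be their distribution function and $F_n$ the empirical one. For a log-concave pdf $A$ and $h>0$, put $A_h(x)=h^{-1}A(x/h)$, so that $A_h*dF_n$ is the kernel estimator. The maximum smoothed likelihood estimator $f^{nh}$ of Eggermont and LaRiccia (2000) is any solution of

$$
\begin{aligned}
&\text{minimize}&& L(f)=-\int_{\mathbb R}(A_h*dF_n)\log f+\int_{\mathbb R}f,\\
&\text{subject to}&& f\in L^1(\mathbb R),\ f\ge0,\ f\text{ unimodal}.
\end{aligned}\tag{1.1}
$$

Their analysis rests on a contractivity theorem. For a density $\varphi$ on $(0,\infty)$, let $\operatorname{lcm}(\varphi)$ be the derivative of the least concave majorant of its distribution function. Then

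$$\|\operatorname{lcm}(\varphi)-\operatorname{lcm}(\psi)\|_1\le\|\varphi-\psi\|_1,\tag{1.2}$$

and the same holds in $L^p$ and for the Hellinger, Kullback–Leibler and Pearson distances. So if the mode is known, the constraint never increases the error.

For an unknown mode their result is weaker. Denote the excess error by

$$\mathcal E_{nh}=\|f^{nh}-f_o\|_1-\|A_h*dF_n-f_o\|_1,$$

and let $m_{nh}$ and $m_o$ be modes of $f^{nh}$ and $f_o$. For continuous $f_o$, symmetric continuous $A$ and $h\asymp n^{-\beta}$, $0<\beta<1$, their Theorem 3.2 reads

$$\mathcal E_{nh}\le c_{nh}\,|m_{nh}-m_o|\,\|A_h*(dF_n-dF_o)\|_\infty,\qquad c_{nh}\to\sqrt{32}\ \text{ a.s.}\tag{1.3}$$

They conclude that $\mathcal E_{nh}\le o(n^{-2/5})$ almost surely for $h\asymp n^{-1/5}$. This requires that $f_o''$ be integrable, that a moment of order $>1$ exist, and that $f_o$ be concave near its modes and not too flat there.

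We prove a contractivity theorem for the unimodal case itself. Let $\varphi\ge0$ be integrable, with $\Phi(x)=\int_{-\infty}^x\varphi$. For $a\in\mathbb R$, let $\Phi_a$ be the greatest convex minorant of $\Phi$ on $(-\infty,a]$ and the least concave majorant of $\Phi$ on $[a,\infty)$. Define the unimodal projection and its *gaps* by

$$P_a\varphi=\Phi_a',\qquad \Delta_a(\varphi)=\|\Phi_a-\Phi\|_\infty,\qquad \Delta_{a,b}(\varphi)=\max_{x\text{ between }a\text{ and }b}|\Phi_a(x)-\Phi(x)|.$$

The $L^1$ case of the theorem is

$$\|P_a\varphi-P_b\psi\|_1\le\|\varphi-\psi\|_1+2\max\{\Delta_{a,b}(\varphi),\Delta_{b,a}(\psi)\}.\tag{1.4}$$

For $a=b=0$ this gives (1.2). If $\psi=f_o$ and $b=m_o$, the second gap vanishes. The price of using a wrong mode $a$ is then at most $2\Delta_a(\varphi)$, which does not involve $f_o$.

It remains to control the gap at the mode selected by (1.1). This is delicate because the likelihood is attracted by narrow spikes. The outcome is that for every unimodal $f_o$ and $n\ge2$, with probability at least $1-11n^{-2}$,

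$$\mathcal E_{nh}\le20\sqrt{\log n/n}\quad\text{for all }h>0\text{ and all log-concave }A.\tag{1.5}$$

Thus the regularity conditions disappear, the remainder is nearly parametric, and the bandwidth may depend on the data in any way. If the mode is instead chosen to minimize the gap, the expected excess error is at most $\sqrt{8\pi/n}$. We do not know whether the logarithm in (1.5) is needed.

Section 2 discusses related work, and Section 3 states the results. The contractivity is proved in Sections 4 and 5. Section 6 treats the estimator (1.1).

**2. Comparisons with earlier work.**

(a) Inequalities for monotone projections go back to Brunk (1965) and Marshall (1970); see Robertson, Wright and Dykstra (1988). Yang and Barber (2019) characterize the seminorms in which isotonic regression is a contraction. Chernozhukov, Fernández-Val and Galichon (2009) use submodularity to obtain related inequalities for rearrangements. These results concern a fixed ordering, which corresponds to $a=b$. In that case our Lemma 4.1 is a form of the classical variational inequality for isotonic regression.

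(b) Minimizing the gap is the idea of Birgé (1997), who applies it to $F_n$. His estimator lies within a constant times $\|F_n-F_o\|_\infty$, in $L^1$, of the Grenander estimator with known mode; see also Reboul (2005), Lemma 2. The comparison behind this is essentially (1.4) with $\psi=\varphi$. It does not suffice for kernel estimators, because smoothing moves the mode. For the exponential density and the Epanechnikov kernel, $\Delta_{m_o}(A_h*f_o)$ is of order $h$, which is the order of the entire bias. Taking $\psi=f_o$ in (1.4) avoids this term.

(c) Hall and Huang (2002) and Hall and Kang (2005) make a kernel estimator unimodal by tilting and by data sharpening, respectively. Their guarantees are asymptotic.

(d) Baraud (2026) shows that unimodal least squares regression can be inconsistent under heteroscedastic noise, because one spike captures the mode. Lemma 6.3 limits this effect in our setting. The order $\log n$ in that lemma is familiar from the work of Groeneboom and Pyke (1983) on convex minorants of uniform samples. We need a tail bound that is uniform over modes.

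**3. Assumptions and theorems.**

*Contractivity.* The words increasing and decreasing are meant in the weak sense. A nonnegative integrable $f$ is unimodal with mode $m$ if it increases on $(-\infty,m)$ and decreases on $(m,\infty)$. We use upper semicontinuous versions, so $f(m)=\sup f\le\infty$ and the sets $\{f>c\}$ are intervals.

Consider distances $\mathbb J(\varphi,\psi)=\int_{\mathbb R}J(\varphi(x),\psi(x))\,dx$, where $J:[0,\infty)^2\to[0,\infty]$ satisfies

$$J\text{ is lower semicontinuous, finite on }(0,\infty)^2,\text{ and }J(0,0)=0,\tag{3.1}$$

$$J(x,y)+J(x',y')\le J(x,y')+J(x',y)\quad\text{for }x\le x',\ y\le y',\tag{3.2}$$

$$J(x,y)\text{ is convex in }x\text{ for every }y.\tag{3.3}$$

Condition (3.2) is submodularity. When both arguments are projected, we also require that

$$J\text{ is jointly convex.}\tag{3.4}$$

Apart from conventions on the boundary of the quadrant, these are the conditions of Eggermont and LaRiccia (2000). They hold for $|x-y|^p$, $p\ge1$, and for the Hellinger, Kullback–Leibler and Pearson integrands.

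Let $u=P_a\varphi$ and $v=P_b\psi$. Let $Q$ be any rectangle, relatively open in $[0,\infty]^2$, that contains $(u(a),v(a))$ and $(u(b),v(b))$. Define $\omega_1$ as the supremum minus the infimum of the slopes

$$\frac{J(x',y)-J(x,y)}{x'-x},\qquad (x,y),\ (x',y)\ \text{distinct finite points of }Q.$$

Define $\omega_2$ likewise with the second variable. Both are taken to be infinite if $J=\infty$ at a finite point of $Q$.

**THEOREM 3.1 (Contractivity with two modes).** *Let $\varphi,\psi\ge0$ be integrable and $a,b\in\mathbb R$.*

(a) *If $J$ satisfies (3.1)–(3.3) and $\psi$ is unimodal with mode $b$, then*
$$\mathbb J(P_a\varphi,\psi)\le\mathbb J(\varphi,\psi)+\omega_1\Delta_{a,b}(\varphi).$$

(b) *If $J$ satisfies (3.1)–(3.4), then*
$$\mathbb J(P_a\varphi,P_b\psi)\le\mathbb J(\varphi,\psi)+\omega_1\Delta_{a,b}(\varphi)+\omega_2\Delta_{b,a}(\psi).$$

(c) *Inequality (1.4) holds.*

*If $a\ne b$, the $\omega_i$ that appear are assumed finite. If $a=b$, the remainders are absent and this assumption is not needed.*

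Taking $a=b=0$ and functions supported on $(0,\infty)$ recovers the earlier contractivity theorem. If $J$ is smooth on $(0,\infty)^2$ and the two points lie there, then shrinking $Q$ replaces $\omega_i$ by the absolute difference of the values of $\partial_iJ$ at these points. For the Kullback–Leibler distance, for instance, $\omega_1$ becomes $\big|\log\frac{u(a)v(b)}{u(b)v(a)}\big|$.

The convexity and submodularity conditions cannot be weakened.

**THEOREM 3.2.** *Let $J$ satisfy (3.1) and be continuous on $(0,\infty)^2$. If the inequality in Theorem 3.1(a) holds for step functions with $a=b=0$, then (3.2) and (3.3) hold on $(0,\infty)^2$. If the inequality in Theorem 3.1(b) does, then (3.4) holds there as well.*

*Unimodal densities.* The dip of a distribution function $H$ [Hartigan and Hartigan (1985)] is $\operatorname{dip}(H)=\inf_G\|H-G\|_\infty$. The infimum is over unimodal distribution functions $G$, that is, those which are convex to the left of some point and concave to its right.

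**THEOREM 3.3.** *Let $\varphi$ be a pdf and let $m^*$ minimize $\Delta_m(\varphi)$. For every unimodal pdf $f$,*

$$\|P_{m^*}\varphi-f\|_1\le\|\varphi-f\|_1+4\operatorname{dip}(\Phi).\tag{3.5}$$

*No mapping from pdfs to unimodal pdfs satisfies (3.5) with a constant smaller than $4$.*

From here on the standing assumption is

$$f_o\text{ is a unimodal pdf and }A\text{ is a log-concave pdf.}\tag{3.6}$$

Whenever we take expectations, all choices are understood to be measurable.

**COROLLARY 3.1.** *Assume (3.6) and let $\varphi=A_h*dF_n$. For every sample and every $h$,*
$$\|P_{m^*}\varphi-f_o\|_1\le\|A_h*dF_n-f_o\|_1+4\operatorname{dip}(F_n),$$
*and $\mathbb E[4\operatorname{dip}(F_n)]\le\sqrt{8\pi/n}$.*

The next theorem is our main result on the estimator (1.1). Put $\varepsilon_n=\sqrt{\log n/n}$.

**THEOREM 3.4.** *Let $f_o$ be a unimodal pdf and $n\ge2$. With probability at least $1-11n^{-2}$, for all log-concave $A$, all $h>0$ and all solutions of (1.1),*

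$$\Delta_{m_{nh}}(A_h*dF_n)\le9.8\,\varepsilon_n\qquad\text{or}\qquad\|A_h*dF_n-f_o\|_1\ge2-12\,\varepsilon_n,\tag{3.7}$$

*and consequently (1.5) holds. Moreover, $\mathbb E[\mathcal E_{nh}]\le20\,\varepsilon_n$, also for data-dependent $A$ and $h$.*

This remainder is always of smaller order than the risk of the kernel estimator.

**COROLLARY 3.2.** *There is an absolute constant $C$ such that, under (3.6), for $n\ge2$ and deterministic $A$ and $h$,*
$$\mathbb E\|f^{nh}-f_o\|_1\le\big(1+Cn^{-1/10}\sqrt{\log n}\,\big)\,\mathbb E\|A_h*dF_n-f_o\|_1.$$
*For every deterministic sequence $h=h_n$, almost surely,*
$$\|f^{nh}-f_o\|_1\le(1+o(1))\,\|A_h*dF_n-f_o\|_1.$$

When the mode is estimated accurately, (1.3) may be better than (1.5). We sharpen (1.3) as well, and localize its supremum norm, as Eggermont and LaRiccia suggested should be possible. Call the components of $\{\Phi_a\ne\Phi\}$ the *blocks* of $P_a\varphi$.

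**THEOREM 3.5.** *Assume (3.6), with $A$ continuous. Let $W$ be the smallest closed interval containing $m_{nh}$, $m_o$ and the block of $P_{m_{nh}}(A_h*dF_n)$ around $m_o$, if there is one. For every sample and every $h$,*
$$\mathcal E_{nh}\le4\,|m_{nh}-m_o|\,\sup_W|A_h*(dF_n-dF_o)|.$$

**4. The contractivity in $L^1$.** We recall some properties of $u=P_a\varphi$. The function $D=\Phi_a-\Phi$ is absolutely continuous, with $D'=u-\varphi$. It vanishes at $a$ and at $\pm\infty$. It is nonpositive to the left of $a$ and nonnegative to the right.

On each block $\Phi_a$ is affine, so $u$ equals a constant $c$, the *level* of the block. We have $c>0$, since otherwise $D$ would be monotone on the block and vanish at both ends. Hence blocks are bounded, and $c$ is the average of $\varphi$ over the block. Off the blocks, $u=\varphi$ a.e. In particular, $\int u=\int\varphi$ and $\sup u\le\sup\varphi$.

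Let $p$ be a bounded function on $[0,\infty)^2$, increasing in its first argument and decreasing in its second. Extend it by monotone limits to points with one infinite coordinate. Let $v$ be unimodal with mode $b$.

If $a\ne b$, then $u$ and $v$ are monotone in opposite directions between $a$ and $b$. Hence $\pi=p(u,v)$ is monotone on the closed interval between them. Extend $\pi$ to $\mathbb R$ by its values at the two endpoints, and put $\mu=|d\pi|$. This measure lives on that interval and has mass $|\pi(a)-\pi(b)|$. If $a=b$, put $\pi=0$ and $\mu=0$.

**LEMMA 4.1.** *With this notation,*
$$\int_{\mathbb R}p(u,v)\,(u-\varphi)\le\int|D|\,d\mu\le|\pi(a)-\pi(b)|\,\Delta_{a,b}(\varphi).$$

PROOF. By reflection we may assume $a\le b$. Let $r=p(u,v)-\pi$, and consider a block $B$ with level $c$.

If $B$ lies to the left of $a$, then $\pi$ is constant and $v$ is increasing on $B$. So $r$ is decreasing on $B$, where $D\le0$.

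If $B$ lies to the right of $a$, then $r=0$ on $B\cap(a,b]$. On $B\cap(b,\infty)$, $\pi$ is constant and $v$ is decreasing, so $r$ is increasing there. If $b\in B$, then $r=p(c,v)-p(c,v(b))\ge0$ on this part. So $r$ is increasing on all of $B$, where $D\ge0$.

In both cases $D$ vanishes at the ends of $B$, and
$$\int_Br\,(u-\varphi)=-\int_BD\,dr\le0.$$
Summing over the blocks gives
$$\int p(u,v)(u-\varphi)\le\int\pi D'=-\int D\,d\pi\le\int|D|\,d\mu.\qquad\square$$

PROOF OF THEOREM 3.1(c). Let $u=P_a\varphi$, $v=P_b\psi$ and $E=\Psi_b-\Psi$, where $\Psi$ is the integral of $\psi$. Take $p(x,y)=1$ for $x>y$ and $p(x,y)=-1$ otherwise. Then
$$|u-v|-|\varphi-\psi|\le p(u,v)(u-\varphi)-p(u,v)(v-\psi).$$
Apply Lemma 4.1 to the first term. Apply it to the second with the roles of $(\varphi,a)$ and $(\psi,b)$ exchanged. The measure $\mu$ is the same both times, so
$$\|u-v\|_1-\|\varphi-\psi\|_1\le\int(|D|+|E|)\,d\mu.$$
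Here $\mu$ is either zero or a mass $2$ at one point $x_0$. In the latter case $D(x_0)$ and $E(x_0)$ cannot both be nonzero. Otherwise $x_0$ would lie strictly between $a$ and $b$, and $u$, $v$ and $\pi$ would be constant near $x_0$. This proves (1.4). $\square$

**5. The general contractivity result.** For general $J$ we apply Lemma 4.1 to the partial derivatives of Lipschitz approximations.

PROOF OF THEOREM 3.1(a). Assume $\mathbb J(\varphi,\psi)<\infty$, and let
$$J_k(x,y)=\inf_{z\ge0}\{J(z,y)+k|x-z|\}.$$
By (3.1) and (3.3), $J_k$ is finite, convex and $k$-Lipschitz in $x$, and $0\le J_k\uparrow J$ as $k\to\infty$.

The function $J_k$ also satisfies (3.2), by the usual argument for partial minima of submodular functions [Topkis (1978)]. Indeed, given candidates $z$ for $J_k(x,y')$ and $z'$ for $J_k(x',y)$, use $z\wedge z'$ for $J_k(x,y)$ and $z\vee z'$ for $J_k(x',y')$. Then apply (3.2) for $J$ together with
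$$|x-z\wedge z'|+|x'-z\vee z'|\le|x-z|+|x'-z'|,\qquad x\le x'.$$

So the right derivative $p$ of $J_k$ in $x$ is bounded, increasing in $x$ and decreasing in $y$. Convexity gives $J_k(u,\psi)\le J_k(\varphi,\psi)+p(u,\psi)(u-\varphi)$. By Lemma 4.1,
$$\int J_k(u,\psi)\le\mathbb J(\varphi,\psi)+|\pi(a)-\pi(b)|\,\Delta_{a,b}(\varphi).$$
If $a=b$, the last term vanishes. Otherwise the slopes of $J$ in $x$ on $Q$ are bounded in modulus by some $k_0$. For $k>k_0$, the subgradient inequality shows that $J_k=J$ at the finite points of $Q$. Then $\pi(a)$ and $\pi(b)$ are limits of such slopes, so $|\pi(a)-\pi(b)|\le\omega_1$. Monotone convergence finishes the proof. $\square$

PROOF OF THEOREM 3.1(b). Now let
$$J_k(x,y)=\inf_{z,w\ge0}\{J(z,w)+k|x-z|+k|y-w|\}.$$
This function is jointly convex and $k$-Lipschitz in each variable. It vanishes at the origin and increases to $J$. It satisfies (3.2), by the preceding argument applied in both coordinates. If $\omega_1,\omega_2<\infty$, then for large $k$ it equals $J$ on $Q\cap(0,\infty)^2$, again by the subgradient inequality.

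Let $(S,T)$ have a smooth density with compact support in $(0,1)^2$, and put
$$J_{k,\eta}(x,y)=\mathbb E\big[J_k(x+\eta S,y+\eta T)-J_k(\eta S,\eta T)\big].$$
This function is smooth, convex and submodular, and $|J_{k,\eta}(x,y)|\le k(x+y)$. Its partial derivatives $p$ and $q$ are bounded. Each is increasing in its own variable and decreasing in the other. By convexity,
$$J_{k,\eta}(u,v)\le J_{k,\eta}(\varphi,\psi)+p(u,v)(u-\varphi)+q(u,v)(v-\psi).$$

Integrate, and apply Lemma 4.1 to the last two terms, exchanging roles in the second. If $a=b$, both integrals are nonpositive. Otherwise let $k$ be large and $\eta$ small. The values of $p$ and $q$ at $(u(a),v(a))$ and $(u(b),v(b))$ are then averages of partial derivatives of $J$ over squares in $Q$, or limits of such averages. So the two integrals are at most $\omega_1\Delta_{a,b}(\varphi)$ and $\omega_2\Delta_{b,a}(\psi)$.

Let $\eta\to0$ by dominated convergence, and then $k\to\infty$ by monotone convergence. $\square$

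PROOF OF THEOREM 3.2. Let $\varphi$ equal $x-\xi>0$ on $(0,1)$ and $x+\xi$ on $(1,2)$, where $\xi\ge0$. Let $\psi$ equal $y_1>0$ and $y_2>0$ on these intervals, and let both functions vanish elsewhere. For $y_1\ge y_2$, the inequality in (a) reads
$$J(x,y_1)+J(x,y_2)\le J(x-\xi,y_1)+J(x+\xi,y_2).$$
For $y_1=y-\eta$ and $y_2=y+\eta$ with $\eta\ge0$, the inequality in (b) reads
$$2J(x,y)\le J(x-\xi,y-\eta)+J(x+\xi,y+\eta).$$
Both survive mollification, so we may assume that $J$ is smooth.

The first inequality gives $J_{xy}\le0$ and, for $y_1=y_2$, $J_{xx}\ge0$. The second shows that the Hessian form is nonnegative in directions $(\xi,\eta)$ with $\xi,\eta\ge0$. Since (b) implies (a), we again have $J_{xy}\le0$. So the form is at least as large in the direction $(\xi,-\eta)$, and $J$ is convex. $\square$

PROOF OF THEOREM 3.3. The gap $\Delta_m(\varphi)$ is continuous in $m$, since $\Phi$ is uniformly continuous. It tends to its upper bound $1$ as $m\to\pm\infty$, so $m^*$ exists.

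Let $G$ be a unimodal distribution function with mode $m$, and $\delta=\|\Phi-G\|_\infty$. As in Marshall (1970), $G+\delta$ is a concave majorant of $\Phi$ to the right of $m$, and $G-\delta$ is a convex minorant to the left. Thus $\Delta_m(\varphi)\le2\delta$, and so $\Delta_{m^*}(\varphi)\le2\operatorname{dip}(\Phi)$. Now (3.5) follows from (1.4) with $\psi=f$.

For the optimality, let $f_0$ and $f_1$ be the uniform pdfs on $[0,1]$ and $[\ell,\ell+1]$, $\ell\ge2$, and let $\varphi=\frac12(f_0+f_1)$. Then $\|\varphi-f_i\|_1=1$. Comparison with the uniform distribution on $[-\ell/2,3\ell/2]$ gives $\operatorname{dip}(\Phi)\le\frac14+\frac1{2\ell}$.

Any unimodal pdf $w$ is at most $1/(\ell-1)$ throughout one of the two unit intervals, since otherwise its mass on $[1,\ell]$ would exceed $1$. For the corresponding $i$,
$$\|w-f_i\|_1-\|\varphi-f_i\|_1\ge1-\frac2{\ell-1}.$$
Let $\ell\to\infty$. $\square$

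PROOF OF COROLLARY 3.1. By Ibragimov (1956), the convolution of a log-concave pdf with a unimodal distribution is unimodal. Convolution does not increase the supremum norm, so $\operatorname{dip}(\Phi)\le\operatorname{dip}(F_n)\le\|F_n-F_o\|_\infty$. It remains to integrate the inequality of Massart (1990),
$$\mathbb P[\|F_n-F_o\|_\infty>z]\le2e^{-2nz^2}.\qquad\square\tag{5.1}$$

**6. Estimating arbitrary unimodal densities.** Throughout this section,
$$K=A_h,\qquad M=\sup K,\qquad\varphi=K*dF_n,\qquad g=K*f_o.$$
The function $g$ is continuous, and unimodal by Ibragimov's theorem. We write $\Phi(I)$ and $G(I)$ for the integrals of $\varphi$ and $g$ over $I$.

Integrating $K(\frac{x+x_0}2)\ge\sqrt{K(x)K(x_0)}$ in $x$ and maximizing over $x_0$ gives $\int\sqrt K\le2/\sqrt M$. Hence

$$\int\min(K,\lambda)\le2\sqrt{\lambda/M},\qquad\lambda>0.\tag{6.1}$$

The first lemma is classical. We include a proof because $K$ need not be continuous.

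**LEMMA 6.1.** *Problem (1.1) has a solution, and any solution with mode $m$ equals $P_m\varphi$.*

PROOF. Since $\varphi$ is bounded with exponentially decaying tails, $\int\varphi|\log\varphi|<\infty$, and $L$ is finite at the Cauchy density.

Let $u=P_m\varphi$, and let $f$ be unimodal with mode $m$ and $L(f)<\infty$. On each block, $\int f\,(u-\varphi)=-\int D\,df\ge0$; if $f$ is unbounded, truncate it first. Hence $\int\varphi f/u\le\int f$, with the left integral taken over $\{\varphi>0\}$. From $\log z\le z-1$,
$$L(f)-L(u)\ge\int f-\int\varphi f/u\ge0.$$
Equality forces $f=u$ a.e. on $\{\varphi>0\}$ and $\int f=1$. The set $\{\varphi>0\}$ has positive measure in each block arbitrarily close to the end farther from $m$. So monotonicity gives $f\ge u$ on the blocks, hence a.e., and therefore $f=u$.

A minimizing sequence may thus be taken to consist of unimodal pdfs bounded by $M$. By Helly's theorem a subsequence converges pointwise. Fatou's lemma, applied to $f$ and to $\varphi\log(\varphi/f)-\varphi+f\ge0$, shows that the limit is a solution. $\square$

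From now on $u=f^{nh}$, $m=m_{nh}$ and $D=\Phi_m-\Phi$. For a block with level $c$, put
$$\rho=\max(u/c,1),\qquad\Lambda=\int\{\varphi\log\rho-c(\rho-1)\}.$$
Thus $\Lambda$ is the likelihood lost by cutting $u$ off at height $c$.

**LEMMA 6.2.** *For every interval $I$ in the block and every $\lambda\ge1$,*

$$\Phi(I)\log\lambda-(\lambda-1)c|I|\le\Lambda.\tag{6.2}$$

*Moreover, $D(x)^2\le2\Lambda$ for all $x$ in the block.*

PROOF. The function $\min(u,c)$ is unimodal and attains its maximum on $I$. It remains unimodal if its value on $I$ is raised to $\lambda c$. For the resulting function $w$, the inequality $L(w)\ge L(u)$ is (6.2).

By symmetry, suppose the block is $(s,t)$ with $s\ge m$. Take $I=(x,t)$, $\alpha=\Phi(I)\le1$ and $\beta=c|I|$, so that $\alpha-\beta=D(x)$. With $\lambda=\alpha/\beta$,
$$\Lambda\ge\int_\beta^\alpha\frac{\alpha-z}{z}\,dz\ge\tfrac12D(x)^2.\qquad\square$$

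The next lemma bounds the likelihood that a peak can gain from noise alone.

**LEMMA 6.3.** *Let $n\ge2$. With probability at least $1-9n^{-2}$, every bounded $w\ge0$ whose superlevel sets are intervals satisfies*

$$\sum_{i=1}^nw(X_i)-n\int(e^w-1)\,dF_o\le\sup w+44\log n.\tag{6.3}$$

PROOF. Composition with the quantile function preserves the condition on $w$. So we may assume that $F_o$ is uniform on $(0,1)$ and that $w=0$ outside this interval. Let $k$ maximize $w(X_k)$. Replacing $w$ by $\min(w,w(X_k))$ does not decrease the left side of (6.3), and makes $w$ maximal at $X_k$.

Put $r=\lceil4\log_2n\rceil$ and $\delta=2^{-r}$. With probability at least $1-n^2\delta\ge1-n^{-2}$, no two observations are within distance $\delta$. For a finite set $Y\subset[-1,1]$, define
$$Z(Y)=\sup_w\Big\{\sum_{y\in Y,\ |y|>\delta}w(y)-n\int_{-1}^1(e^w-1)\Big\},$$
the supremum being over bounded $w\ge0$ that increase on $[-1,0]$ and decrease on $[0,1]$. It suffices to show that for each $k$,

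$$\mathbb P\big[Z(\{X_i-X_k:i\ne k\})>44\log n\big]\le8n^{-3}.\tag{6.4}$$

Let $N$ be a Poisson process of rate $n$ on $[-1,1]$. Given $X_k$, the points in (6.4) are iid uniform on a subinterval of length $1$. With probability at least $\frac12$, $N$ has at least $n-1$ points in that subinterval, and any $n-1$ of them chosen at random have this same law. Since adding points does not decrease $Z$, the probability in (6.4) is at most $2\,\mathbb P[Z(N)>44\log n]$.

We bound the contribution of $(0,1]$ to $Z(N)$. Let $B_0=(0,\delta]$, and for $1\le j\le r$ let
$$B_j=(2^{j-1}\delta,2^j\delta],\qquad\nu_j=n|B_j|,\qquad w_j=w(2^{j-1}\delta).$$
Write $d\tilde N=dN-n\,dx$ and $\kappa(\theta)=e^\theta-1-\theta$. Let $S_j\ge0$ be the supremum of $\tilde N$ over the initial segments of $B_j$.

Because $w$ is decreasing, integrating over its superlevel sets gives $\int_{B_j}w\,d\tilde N\le w_jS_j$. Also $w\ge w_j$ on $B_{j-1}$, and $|B_{j-1}|\ge\frac12|B_j|$. The contribution is therefore at most
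$$\sum_{j=1}^r\int_{B_j}w\,d\tilde N-n\int_0^1\kappa(w)\le\sum_{j=1}^r\big\{w_jS_j-\tfrac12\nu_j\kappa(w_j)\big\}\le2\sum_{j=1}^rY_j,$$
where $Y_j=\sup_{\theta\ge0}\{\theta S_j-\nu_j\kappa(\theta)\}$. The last step uses $\kappa(\theta)\ge4\kappa(\theta/2)$.

For $\theta,y>0$, Doob's inequality for the exponential martingale gives
$$\mathbb P\big[S_j>(y+\nu_j\kappa(\theta))/\theta\big]\le e^{-y}.$$
These events are nested as $\theta$ varies, and their union is $\{Y_j>y\}$. Hence $\mathbb P[Y_j>y]\le e^{-y}$ and $\mathbb E[e^{Y_j/2}]\le2$.

The interval $[-1,0)$ contributes $r$ more such variables, and all $2r$ are independent. Thus $\mathbb E[e^{Z(N)/4}]\le4^r\le4n^8$. Markov's inequality gives $\mathbb P[Z(N)>44\log n]\le4n^{-3}$, which proves (6.4). $\square$

PROOF OF THEOREM 3.4. For $n\le600$ we have $9.8\,\varepsilon_n\ge1$, and all assertions are trivial. Let $n>600$. By Lemma 6.3 and (5.1), with probability at least $1-11n^{-2}$ both (6.3) and $\|F_n-F_o\|_\infty\le\varepsilon_n$ hold. This event does not depend on $K$. On it,

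$$|\Phi(I)-G(I)|\le2\varepsilon_n\quad\text{for all intervals }I.\tag{6.5}$$

Let $\Delta=\Delta_m(\varphi)$. We may assume $\Delta>2\varepsilon_n$. By symmetry, assume also that $\Delta=D(x)$, with $x$ in a block $(s,t)$ of level $c$ to the right of $m$. Then
$$\int_s^x(c-\varphi)=\int_x^t(\varphi-c)=\Delta.$$
By (6.5) there are points $s<y_1<y_2<t$ with $g(y_1)<c<g(y_2)$. Since $g$ is unimodal,

$$g<c\quad\text{on }(-\infty,s].\tag{6.6}$$

The set $\{\rho>1\}$ lies in this half-line. So the peak of $u$ is located where the expected kernel estimator is below $c$. Put $R=M/c$, so that $\rho\le R$. Using (6.6), and then (6.3) for the translates of $\log\rho$,

$$
\begin{aligned}
\Lambda&\le\int\varphi\log\rho-\int g\,(\rho-1)\\
&=\int K(y)\Big\{\int\log\rho(z+y)\,dF_n(z)-\int(\rho(z+y)-1)\,dF_o(z)\Big\}\,dy\\
&\le\frac{\log R+44\log n}{n}.
\end{aligned}\tag{6.7}
$$

If $R\le n^4$, Lemma 6.2 gives $\Delta^2\le96\,\varepsilon_n^2$. This is the first alternative in (3.7).

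Suppose $R>n^4$. We claim that

$$G(I)\le4\varepsilon_n+50/n\quad\text{for all intervals with }|I|\le2n^2/M.\tag{6.8}$$

Such an interval has $c|I|\le2n^2/R\le2n^{-2}$. Split it at $s$ and $t$ into $I_1$, $I_2$ and $I_3$, from left to right. By (6.6), $G(I_1)\le c|I_1|$.

For $I_2$, use (6.2) and (6.7) with $\lambda=R/n^3>n$ to obtain
$$\Phi(I_2)\log\lambda\le\frac{2+\log\lambda+47\log n}{n}.$$
So $\Phi(I_2)\le49/n$, and $G(I_2)\le49/n+2\varepsilon_n$.

For $I_3$, note that $\{g>c\}$ is a bounded interval containing $y_2<t$. Its part in $[t,\infty)$ is therefore empty or runs from $t$ to some $z$. In the latter case
$$\Phi(z)-\Phi(t)\le\Phi_m(z)-\Phi_m(t)\le c(z-t).$$
By (6.5), $\int_t^\infty(g-c)_+\le2\varepsilon_n$, so $G(I_3)\le c|I_3|+2\varepsilon_n$. Adding the three bounds proves (6.8).

Now put $\tau=M/n^2$, $S=\{f_o>\tau\}$ and $T=\{K>\tau\}$. Both sets are intervals of length at most $1/\tau$, so (6.8) applies to $S+T$. By (6.1), $\int_TK\ge1-2/n$. Hence
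$$\int_Sf_o\le G(S+T)+2/n\le4\varepsilon_n+52/n.$$
By subadditivity and (6.1) again, $\int\min(\varphi,\tau)\le\int\min(K,n\tau)\le2/\sqrt n$. It follows that
$$2-\|\varphi-f_o\|_1=2\int\min(\varphi,f_o)\le8\varepsilon_n+\frac{104}n+\frac4{\sqrt n}\le12\,\varepsilon_n.$$
This is the second alternative in (3.7).

Under the first alternative, (1.4) gives $\mathcal E_{nh}\le19.6\,\varepsilon_n$. Under the second, $\|u-f_o\|_1\le2$ gives $\mathcal E_{nh}\le12\,\varepsilon_n$. This proves (1.5). Since always $\mathcal E_{nh}\le2$, we also get $\mathbb E[\mathcal E_{nh}]\le19.6\,\varepsilon_n+22n^{-2}\le20\,\varepsilon_n$. $\square$

For Corollary 3.2 we need a uniform, finite-sample form of the $n^{-2/5}$ lower bound of Devroye and Penrod (1984).

**LEMMA 6.4.** *There is an absolute constant $\gamma>0$ such that, under (3.6) and for deterministic $K$, $\mathbb E\|\varphi-f_o\|_1\ge\gamma n^{-2/5}$.*

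PROOF. Rescale so that $M=1$, and put $\mathcal R=\mathbb E\|\varphi-f_o\|_1$. Jensen's inequality gives $\mathcal R\ge\|g-f_o\|_1$, whence $2\mathcal R\ge\mathbb E\|\varphi-g\|_1$. Choose an interval $T$ with $G(T)=0.9$ on which $g$ is at least as large as it is off $T$. Its length $\ell$ is at least $0.9$, and $g\le1/\ell$ off $T$. Below, the $\gamma_i$ are positive absolute constants and hats denote Fourier transforms.

First we bound the bias. Let $\theta=1/(9\ell)\le1/8$. Then
$$|\hat f_o(\theta)|\ge|\hat g(\theta)|\ge0.9\cos(1/18)-0.1\ge\tfrac12.$$
Let $Y,Y'$ be independent with pdf $K$. By (6.1), the interval $\{K>1/16\}$ has probability at least $\frac12$, and its length is at most $16$. Also $\mathbb P[|Y-Y'|\le1/16]\le1/8$. So $1/16<|Y-Y'|\le16$ with probability at least $1/8$, and
$$1-|\hat K(\theta)|^2=\mathbb E[1-\cos\theta(Y-Y')]\ge\gamma_1\theta^2.$$
Thus $\mathcal R\ge|\hat f_o(\theta)|\,(1-|\hat K(\theta)|)\ge\gamma_2\ell^{-2}$. This settles the case $\ell\le6400\,n^{1/5}$.

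For larger $\ell$ we use the variance $\sigma^2=K^2*f_o-g^2\le g$. Pointwise, the centered sum $V=n(\varphi-g)$ has $\mathbb EV^2=n\sigma^2$ and $\mathbb EV^4\le n\sigma^2+3n^2\sigma^4$. Hölder's inequality gives
$$\mathbb E|\varphi-g|\ge\frac{(\mathbb EV^2)^{3/2}}{n(\mathbb EV^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{1+3n\sigma^2}}.$$
Take $\lambda=1/1600$. From $K^2\ge\lambda\{K-\min(K,\lambda)\}$ and (6.1),
$$\int_{T^c}\sigma^2\ge\lambda\big(0.1-2\sqrt\lambda\big)-\frac1{10\ell}\ge\frac1{64000}.$$
Since $\sigma^2\le1/\ell$ off $T$, we obtain $\mathcal R\ge\gamma_3(1+3n/\ell)^{-1/2}\ge\gamma_4n^{-2/5}$. $\square$

PROOF OF COROLLARY 3.2. The first assertion follows from Theorem 3.4 and Lemma 6.4.

Changing one observation changes $\|\varphi-f_o\|_1$ by at most $2/n$. So the bounded differences inequality [McDiarmid (1989)] gives $\|\varphi-f_o\|_1\ge\gamma n^{-2/5}-2\varepsilon_n$ with probability at least $1-n^{-2}$. Combine this with (1.5) and the Borel–Cantelli lemma. $\square$

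PROOF OF THEOREM 3.5. By symmetry let $m<m_o$, and put $\delta=\sup_W|\varphi-g|$. By (1.4), it suffices to show that $D(x)\le2\delta(x-m)$ for $m<x\le m_o$. We may assume that $x$ lies in a block $(s,t)$ with level $c$. Then $[s,t]\subset W$.

We first show that $\varphi\ge c$ at $s$ and at $t$. Recall that $\varphi$ is now continuous. If $z>m$ and $D(z)=0$, then $D\ge0$ just to the left of $z$, so $\varphi(z)\ge u(z-)$. This settles $t$, and also $s$ if $s>m$.

Suppose $s=m$. By Lemma 6.2, no block has level $\sup u$, because such a block would have $\Lambda=0$. Hence $u(m-)=\sup u>c$. If $\varphi(m)<u(m-)$, then $D<0$ just to the left of $m$, which would produce a block with level $\sup u$. So $\varphi(s)\ge c$ in this case too.

It follows that $g\ge c-\delta$ at $s$ and $t$, and by unimodality on all of $[s,t]$. Therefore $\varphi\ge c-2\delta$ on $[s,t]$, and
$$D(x)=\int_s^x(c-\varphi)\le2\delta(x-m).\qquad\square$$

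## REFERENCES

BARAUD, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.

BIRGÉ, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

BRUNK, H. D. (1965). Conditional expectation given a σ-lattice and applications. *Ann. Math. Statist.* **36** 1339–1350.

CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I. and GALICHON, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96** 559–575.

DEVROYE, L. and PENROD, C. S. (1984). Distribution-free lower bounds in density estimation. *Ann. Statist.* **12** 1250–1262.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2000). Maximum likelihood estimation of smooth monotone and unimodal densities. *Ann. Statist.* **28** 922–947.

GROENEBOOM, P. and PYKE, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11** 328–345.

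HALL, P. and HUANG, L.-S. (2002). Unimodal density estimation using kernel methods. *Statist. Sinica* **12** 965–990.

HALL, P. and KANG, K.-H. (2005). Unimodal kernel density estimation by data sharpening. *Statist. Sinica* **15** 73–98.

HARTIGAN, J. A. and HARTIGAN, P. M. (1985). The dip test of unimodality. *Ann. Statist.* **13** 70–84.

IBRAGIMOV, I. A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.* **1** 255–260.

MARSHALL, A. W. (1970). Discussion on Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 175–176. Cambridge Univ. Press.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* (J. Siemons, ed.) 148–188. Cambridge Univ. Press.

REBOUL, L. (2005). Estimation of a function under shape restrictions. Applications to reliability. *Ann. Statist.* **33** 1330–1356.

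ROBERTSON, T., WRIGHT, F. T. and DYKSTRA, R. L. (1988). *Order Restricted Statistical Inference.* Wiley, New York.

TOPKIS, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.

YANG, F. and BARBER, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Statist.* **13** 646–677.
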